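\documentclass{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Generic uniqueness for nonzero-sum games with heterogeneous Poisson random intervention times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper proves that nonzero-sum games with a deadline generically have exactly one subgame-perfect equilibrium when each player acts at her own Poisson signal times. The number of players and the filtration are arbitrary, and the bounded payoffs and intensities may depend on the whole history of play. Uniqueness holds for a prevalent set of deterministic $\alpha$-H\"older perturbations of the payoffs, for every $\alpha<1$. The equilibrium is pure and stable, and iterated elimination reaches it faster than any geometric rate. The range of $\alpha$ is sharp, since multiplicity can persist on an open set of Lipschitz perturbations. For games with finitely many states, uniqueness holds for Lebesgue almost every terminal payoff. The results apply to risk-sensitive Dynkin games with different risk attitudes and contagious signals, and to asynchronous revision games.\\

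\noindent\textit{Keywords}: nonzero-sum Dynkin games, heterogeneous Poisson signal times, generic uniqueness, backward stochastic differential equations, regularization by noise\\

\noindent\textit{Mathematics Subject Classification (2020)}: 91A15, 91A55, 60H30, 60H50.
\end{abstract}

\section{Introduction}

In a finite game of perfect information, backward induction produces a pure subgame-perfect equilibrium (Kuhn \cite{Kuhn}). The equilibrium is unique unless some player is indifferent at some node, and for generic payoffs this does not happen. In continuous time there is no last node at which to start the induction. Moreover, indifference cannot be perturbed away, since it occurs whenever a player's preferred action changes continuously with time or with the environment.

We prove that generic uniqueness nevertheless holds when the players act at \emph{heterogeneous Poisson random intervention times}. This constraint was studied by Liang and Sun \cite{LS20} for zero-sum risk-sensitive Dynkin games. They observed that separate signal processes make the usual order condition on the payoffs unnecessary, and they obtained the value from a scalar Lipschitz backward stochastic differential equation (BSDE for short). They left open the case in which the signals affect each other's intensities, and the nonzero-sum case, which arises as soon as the players have different risk attitudes.

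The difficulty of the nonzero-sum case is visible in its characterizing equation. If $\overline X^{ij}$ is the utility of player $i$ when player $j$ stops, and $\lambda^j$ is the intensity of player $j$'s signals, the continuation utilities should satisfy
\begin{equation}\label{intro}
Y^i_t=\overline\xi^i+\sum_{j=1}^N\int_t^T\lambda^j_s\,\one_{\{\overline X^{jj}_s>Y^j_s\}}\big(\overline X^{ij}_s-Y^i_s\big)\,ds-(M^i_T-M^i_t)
\end{equation}
for some martingales $M^i$. The terms with $j\ne i$ are discontinuous, there is no comparison principle, and the system can have several solutions.

Our main result, Theorem \ref{main}, shows that this is exceptional. Add a deterministic continuous function $w^j_t$ to the payoff of player $j$ for stopping at time $t$. Then, for almost every $w$, the game has exactly one equilibrium and (\ref{intro}) has exactly one bounded solution. ``Almost every'' refers to the law of a time-reversed Brownian motion of arbitrarily small variance, or of its fractional analogue of any index $H<1$. The path $w$ is known to the players from the outset. Its law only measures the size of the exceptional set, as Lebesgue measure does for finite games. The theorem covers games with repeated interventions, finitely many actions, and history-dependent payoffs and intensities. It requires no order, monotonicity, Markov or smallness condition. Two further theorems address how rich the perturbation has to be. With finitely many states it suffices to vary the terminal payoff (Theorem \ref{finite}). In general, even the space of all Lipschitz functions is too small (Theorem \ref{sharp}).

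The proof replaces induction over the nodes by induction over rounds of reasoning. After $n$ rounds, the actions are determined outside a set $B_n$ of undecided nodes. A node remains undecided in the next round only if two of its actions differ in value by no more than a multiple of the expected size of $B_n$ in its future. Read backwards from the deadline, all these objects are adapted to $w$. The part of $B_n$ lying a time $\tau$ ahead is therefore fixed before the last fluctuation of $w$, which has size $\tau^H$. This leads to a Volterra inequality with a kernel slightly more singular than $\tau^{-H}$, and the kernel is integrable when $H<1$.

Optimal stopping at Poisson times goes back to Dupuis and Wang \cite{DW}. Zero-sum games of this kind are treated in \cite{LS19,LS20}, by Lempa and Saarinen \cite{LeSa}, and by Hobson et al \cite{HLW}, who compare common and independent signals. P\'erez et al \cite{PRY} study a nonzero-sum game in which one player is constrained. For unconstrained nonzero-sum Dynkin games, Hamad\`ene and Zhang \cite{HZ} and Hamad\`ene and Hassani \cite{HH} prove existence under order conditions, and Laraki and Solan \cite{LaSo} obtain $\varepsilon$-equilibria for two players. The uniqueness results of De Angelis et al \cite{DFM} and Martyr and Moriarty \cite{MM} concern threshold equilibria in one dimension. Our framework also contains the asynchronous finite-action version of the revision games of Kamada and Kandori \cite{KK}. For these, existence follows from Lovo and Tomala \cite{LT}, and the zero-sum case is solved by Gensbittel et al \cite{GLRT}. Calcagno et al \cite{CKLS} show that a unique outcome is selected in two-player common interest games and in generic $2\times2$ opposing interest games. Frankel and Pauzner \cite{FP} and Burdzy et al \cite{BFP} combine Poisson revisions, shocks revealed over time and iterated dominance to obtain uniqueness in population games; their argument rests on strategic complementarities. Recently, Wang \cite{Wang} proved Baire generic uniqueness for a family of two-player quadratic differential games. We know of no earlier generic uniqueness theorem for general games with Poisson intervention times.

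On the technical side, Theorem \ref{main} is a regularization by noise result in the spirit of Davie \cite{Davie} and Catellier and Gubinelli \cite{CG}. The formulation through prevalence follows Galeati and Gubinelli \cite{GG}. We borrow from Gerencs\'er \cite{Ger} the idea of measuring the regularity of a solution by how well it can be predicted from part of the noise, and from Fournier and Printems \cite{FoPr} the use of a conditionally Gaussian approximation to study its law. For forward equations, pathwise uniqueness with the sign drift and all $H\in(1/2,1)$ was recently obtained by S\"onmez and Mishura \cite{SM}, also by iterating an inequality. These results do not apply to (\ref{intro}), where the unknown is a process in an arbitrary filtration. The proof of Theorem \ref{finite} uses the bounded divergence principle of DiPerna and Lions \cite{DL} and an avoidance argument of the type used by Aizenman \cite{Aiz}.

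Section 2 describes the games and states the three theorems, and section 3 proves the main one. Section 4 treats finitely many states through Liouville's theorem. Section 5 gives three examples, the last of which proves sharpness, and section 6 concludes.

\section{Constrained nonzero-sum games}

Fix $T>0$ and a probability space $(\Omega,\F,\PP)$ with a filtration $\mathbb F=(\F_t)_{t\le T}$ satisfying the usual conditions. Player $j\in\{1,\dots,N\}$ has a finite nonempty action set $A^j$. A \emph{move} is a pair $e=(j,a)$ with $a\in A^j$, and $\mathcal E$ is the set of moves. Unless indicated otherwise, $|\cdot|$ is the maximum norm on vectors.

A \emph{history} is a finite sequence $h=((t_1,e_1),\dots,(t_n,e_n))$ with $0<t_1<\dots<t_n$. We write $hh'$ for concatenation, and $h(t,e)$ for $h$ followed by the move $e$ at time $t$. Let $\mathcal H_{s,t}$ be the set of histories whose times lie in $(s,t]$. Given a constant $\Lambda>0$, equip it with the measure $\nu_{s,t}$ which is $\Lambda^n dt_1\cdots dt_n$ in the times and counting measure in the moves. The empty history $\emptyset$ has mass one, and the total mass is at most $\exp(\Lambda|\mathcal E|T)$.

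A \emph{node} is a triple $(t,h,\omega)$ with $h\in\mathcal H_{0,t}$. For nodes, ``almost every'' refers to the finite measure
\[\m=dt\,\nu_{0,t}(dh)\,\PP(d\omega).\]
All functions and sets of nodes are taken to be measurable for the product of the progressive $\sigma$-field and the Borel $\sigma$-field of histories. We suppress $\omega$ from the notation.

Player $j$ receives signals with intensity $\lambda^j_t(h)\in[0,\Lambda]$, and at each of them she publicly chooses an action. The players receive a running payoff $f_t(h)\in\R^N$, a payoff $G_t(h,e,w_t)\in\R^N$ when the move $e$ is made, and a terminal payoff $\xi(h)\in\R^N$. Here $G_t(h,e,v)$ is jointly measurable in the node and in a parameter $v\in\R^d$, and $\xi$ is $\F_T\otimes\mathcal B(\mathcal H_{0,T})$-measurable. The path $w\in C([0,T];\R^d)$ is deterministic. We call this game $\mathcal G(w)$. Payoffs are measured in utility, so risk-sensitive criteria are included (see section \ref{dynkin}).

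A \emph{strategy} $\pi^j$ assigns a probability $\pi^j_t(h,\cdot)$ on $A^j$ to each node. Under a profile $\pi=(\pi^1,\dots,\pi^N)$, and for fixed $\omega$, the history evolves as a marked point process in which $e=(j,a)$ occurs at rate
\[\ell^\pi_t(h,e)=\lambda^j_t(h)\,\pi^j_t(h,a).\]
For constant intensities, the signals are independent Poisson processes, independent of $\mathbb F$, as in \cite{LS20}. Two profiles \emph{agree} at a node if they have the same rates there. Profiles which agree a.e.\ are identified.

Starting from $(t,h)$, the part $h'=((s_k,e_k))_k$ of the history added during $(t,u]$ has the $\nu_{t,u}$-density
\[p^\pi_{t,u}(h,h')=\exp\Big(-\int_t^u\sum_j\lambda^j_s(h_{s-})\,ds\Big)\prod_k\frac{\ell^\pi_{s_k}(h_{s_k-},e_k)}{\Lambda},\]
where $h_{s-}$ is the part of $hh'$ before time $s$. This density is $\F_u$-measurable, and
\begin{equation}\label{density}
0\le p^\pi_{t,u}\le1,\qquad p^\pi_{t,u}(h,\emptyset)\ge\exp(-N\Lambda T).
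\end{equation}
The vector of continuation payoffs is $V^\pi_t(h)=\E[J^\pi_t(h)|\F_t]$, where
\[J^\pi_t(h)=\int p^\pi_{t,T}(h,h')\xi(hh')\,\nu_{t,T}(dh')+\int_t^T\!\!\int p^\pi_{t,u}(h,h')f^\pi_u(hh')\,\nu_{t,u}(dh')\,du\]
and $f^\pi_u(h)=f_u(h)+\sum_e\ell^\pi_u(h,e)G_u(h,e,w_u)$. Conditional expectations are always taken in versions that are jointly measurable in all parameters, including $w$. Such versions exist because the optional projection of a bounded process depending measurably on a parameter can be chosen measurably in that parameter \cite{SY}.

We say that $\pi^j$ is a \emph{best reply} in $\pi$ if $V^{\pi,j}\ge V^{(\sigma^j,\pi^{-j}),j}$ a.e.\ for every strategy $\sigma^j$. The profile is a (subgame-perfect) \emph{equilibrium} if this holds for every $j$. By Lemma \ref{oneshot} below, the inequalities then also hold at the initial node $(0,\emptyset)$.

The value of the move $e$, when $\pi$ is followed afterwards, is
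\[Q^\pi_t(h,e)=G_t(h,e,w_t)+V^\pi_t(h(t,e)).\]
It is defined when all times of $h$ are smaller than $t$, and actions matter only at such nodes. A strategy $\sigma^j$ is \emph{greedy for $\pi$} if, at a.e.\ node with $\lambda^j>0$, it is supported by the maximizers of $a\mapsto Q^{\pi,j}_t(h,(j,a))$. An equilibrium $\pi$ is \emph{strict} if this maximizer is unique at a.e.\ such node, for every $j$.

Finally, let $\mathcal P_0$ be the set of all profiles. Let $\mathcal P_{n+1}$ be the set of profiles in which each player's strategy is greedy for some element of $\mathcal P_n$; different players may use different elements. By induction, the sets $\mathcal P_n$ decrease. They describe the play that survives $n$ rounds of elimination.

\subsection{Main results}

Our assumption says that the payoffs are bounded and that the parameter moves the comparison between any two actions of a player.

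\begin{assumption}\label{ass}
(i) The payoffs $f$ and $\xi$ are bounded, and $G$ is bounded on $\{|v|\le R\}$ for every $R$.

(ii) For every $j$ and distinct $a,b\in A^j$ there is an index $k\le d$ with the following property. For every $R$ there is $c_R>0$ such that, at every node, the function
\[\varphi(v)=G^j_t(h,(j,a),v)-G^j_t(h,(j,b),v)\]
satisfies $|\varphi(v)-\varphi(v')|\ge c_R|v_k-v'_k|$ whenever $v,v'\in[-R,R]^d$ differ only in the $k$th coordinate.
\end{assumption}

Every game with bounded payoffs belongs to such a family: take $d=|\mathcal E|$ and pay player $j$ the extra amount $w^{(j,a)}_t$ when she chooses $a$ at time $t$.

A probability measure $\mu$ on $C([0,T];\R^d)$ is called \emph{admissible} if the coordinates $w^k$ are independent Gaussian processes, with arbitrary means, and there are $H\in(0,1)$ and $\kappa>0$ such that
\begin{equation}\label{lnd}
\mathrm{Var}\big(w^k_s\,\big|\,w^k_u,\ t\le u\le T\big)\ge\kappa^2(t-s)^{2H},\qquad0\le s<t\le T.
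\end{equation}
An example is the law of
\begin{equation}\label{RL}
w_t=w^0_t+\varepsilon\int_t^T(u-t)^{H-1/2}\,dW_u,
\end{equation}
for a continuous path $w^0$, any $\varepsilon>0$, and a $d$-dimensional Brownian motion $W$ on an auxiliary space.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, there is a Borel set $\mathcal W\subset C([0,T];\R^d)$, of full measure for every admissible $\mu$, such that the following holds for each $w\in\mathcal W$.
\begin{enumerate}
\item[(i)] The game $\mathcal G(w)$ has exactly one equilibrium $\pi^*$. It is pure and strict.
\item[(ii)] For every $\theta\in(0,1)$, as $n\to\infty$,
\[\sup_{\pi\in\mathcal P_n}\Big(\m\{\ell^\pi\ne\ell^{\pi^*}\}+\E\big|V^\pi_0(\emptyset)-V^{\pi^*}_0(\emptyset)\big|\Big)=o(\theta^n).\]
\item[(iii)] Let $\sigma_k$ be equilibria of games with the same intensities whose running, move and terminal payoffs converge uniformly to those of $\mathcal G(w)$. Then $\m\{\ell^{\sigma_k}\ne\ell^{\pi^*}\}\to0$.
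\end{enumerate}
For every $\alpha\in[0,1)$, the set $\mathcal W\cap C^\alpha$ is prevalent, and hence dense, in $C^\alpha([0,T];\R^d)$.
\end{theorem}

Here a Borel set is \emph{prevalent} \cite{HSY} if some compactly supported probability measure gives full measure to all its translates.

For the second theorem we drop the parameter $w$ and consider finitely many states.

\begin{assumption}\label{assfin}
There are a finite set $S$, an initial state, and a transition map $(x,e)\mapsto x\oplus e$ from $S\times\mathcal E$ to $S$. The data are deterministic and depend on $h$ only through the current state $x(h)$. The functions $f_t(x)$ are bounded and the functions $G_t(x,e)$ are Lipschitz in $t$. If player $j$ is \emph{active} at $x$, meaning $\lambda^j_\cdot(x)\not\equiv0$, then $a\mapsto x\oplus(j,a)$ is injective.
\end{assumption}

An exogenous finite Markov chain can be included in the state by adding players with a single action. The filtration is still arbitrary, so strategies may use public randomization as well as the history.

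\begin{theorem}\label{finite}
Under Assumption \ref{assfin}, for Lebesgue almost every $\xi\in(\R^N)^S$, the game has exactly one equilibrium. It is pure and strict, and depends only on time and the current state.
\end{theorem}

The third theorem shows that the range $\alpha<1$ in Theorem \ref{main} cannot be enlarged.

\begin{theorem}\label{sharp}
There are a two-player risk-neutral Dynkin game with independent Poisson signals of intensity one, satisfying Assumption \ref{ass}, and a number $\varepsilon_0>0$ with the following property. Whenever the supremum norm and the Lipschitz constant of $w$ are at most $\varepsilon_0$, the game $\mathcal G(w)$ has two equilibria whose payoffs differ by at least $T/2$.
\end{theorem}

\begin{remark}
Heterogeneity of the signals is essential. Suppose that two players share one Poisson process and decide simultaneously whether to end the game. Player $i$ receives $2+w^i_t$ if both stop, $w^i_t$ if she stops alone, and $1$ if she does not stop. Then ``both always stop'' and ``neither ever stops'' are strict equilibria for every $w$ with $\|w\|_\infty<1$.
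\end{remark}

\section{Proof of Theorem \ref{main}}

Fix an integer $R\ge1$. Until the last step of the proof, we replace the argument $v$ of $G$ by its projection onto $[-R,R]^d$. This does not change the game when $\|w\|_\infty\le R$, and it makes $J^\pi$, $V^\pi$ and $Q^\pi$ bounded uniformly in $\pi$ and $w$.

For a set $B$ of nodes, define
\[\mathcal K[B]_t(h)=\E\Big[\int_t^T\!\!\int\one_B(u,hh')\,\nu_{t,u}(dh')\,du\,\Big|\,\F_t\Big],\qquad
\rho[B]_t(h)=\sum_{e\in\mathcal E}\mathcal K[B]_t(h(t,e)).\]
If $|h|$ denotes the number of moves in $h$, Fubini's theorem gives
\[\int\mathcal K[B]\,d\m\le T\m(B),\qquad\int\rho[B]\,d\m=\frac1\Lambda\int_B|h|\,d\m,\qquad\E\,\mathcal K[B]_0(\emptyset)=\m(B).\]
Thus changing $B$ by a null set changes none of $\mathcal K[B]$, $\rho[B]$ and $\mathcal K[B]_0(\emptyset)$, apart from null sets.

The first two lemmas adapt standard facts of dynamic programming to our setting.

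\begin{lemma}\label{diff}
For all profiles $\pi,\sigma$ and every $(t,h)$, almost surely,
\begin{equation}\label{perf}
V^\sigma_t(h)-V^\pi_t(h)=\E\Big[\int_t^T\!\!\int p^\sigma_{t,u}(h,h')\sum_e\big((\ell^\sigma_u-\ell^\pi_u)Q^\pi_u\big)(hh',e)\,\nu_{t,u}(dh')\,du\,\Big|\,\F_t\Big].
\end{equation}
There is a constant $K$, independent of the profiles and of $w$, with the following two properties. If $\pi$ and $\sigma$ agree a.e.\ outside $B$, then
\begin{equation}\label{couple}
|Q^\sigma-Q^\pi|\le K\rho[B]\quad\mbox{a.e.},\qquad\E|V^\sigma_0(\emptyset)-V^\pi_0(\emptyset)|\le K\m(B).
\end{equation}
For $s<t$ and $h\in\mathcal H_{0,s}$,
\begin{equation}\label{predict}
\big|V^\pi_s(h)-\E[V^\pi_t(h)|\F_s]\big|\le K(t-s)\quad\mbox{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\omega$. Conditioning on the first signal shows that $t\mapsto J^\pi_t(h)$ is absolutely continuous, with $J^\pi_T=\xi$ and
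\begin{equation}\label{kolm}
-\partial_tJ^\pi_t(h)=f_t(h)+\sum_e\ell^\pi_t(h,e)\big(G_t(h,e,w_t)+J^\pi_t(h(t,e))-J^\pi_t(h)\big).
\end{equation}
The right side is bounded, which gives (\ref{predict}).

Let $(h_u)_{u\ge t}$ be the history process generated by $\sigma$ from $(t,h)$. Write $J^\pi_T(h_T)-J^\pi_t(h)$ as the integral of $\partial_uJ^\pi_u(h_u)$ plus the sum of the jumps, and compensate the jumps with the rates $\ell^\sigma$. Using (\ref{kolm}) and $\sum_e\ell^\sigma=\sum_e\ell^\pi$, we find that $J^\sigma_t(h)-J^\pi_t(h)$ is the mean, over the history process, of
\[\int_t^T\sum_e(\ell^\sigma_u-\ell^\pi_u)(h_u,e)\big(G_u(h_u,e,w_u)+J^\pi_u(h_u(u,e))\big)\,du.\]
Express this mean through $p^\sigma_{t,u}$ and condition on $\F_t$. Since $p^\sigma_{t,u}(\ell^\sigma_u-\ell^\pi_u)$ is $\F_u$-measurable, $J^\pi_u$ may be replaced by $V^\pi_u$. This proves (\ref{perf}). By (\ref{density}), $|V^\sigma_t(h)-V^\pi_t(h)|\le K\mathcal K[\{\ell^\sigma\ne\ell^\pi\}]_t(h)$ a.s.\ for every $(t,h)$, and (\ref{couple}) follows.
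\end{proof}

\begin{lemma}\label{oneshot}
The strategy $\pi^j$ is a best reply in $\pi$ if and only if it is greedy for $\pi$. In that case it is also optimal at $(0,\emptyset)$.
\end{lemma}

\begin{proof}
Apply (\ref{perf}) with $\sigma=(\sigma^j,\pi^{-j})$, and let $\Phi$ be the $j$th component of $\sum_e(\ell^\sigma-\ell^\pi)Q^\pi$. If $\pi^j$ is greedy, then $\Phi\le0$ a.e. Hence $V^{\sigma,j}\le V^{\pi,j}$ a.e., and also at $(0,\emptyset)$.

Conversely, suppose that $\pi^j$ is a best reply. Let $\sigma^j$ choose the first maximizer of $Q^{\pi,j}$ in a fixed ordering of $A^j$, so that $\Phi\ge0$. By (\ref{perf}) and the lower bound in (\ref{density}), $\E[\int_t^T\Phi_u(h)\,du|\F_t]=0$ at a.e.\ node. Integration gives $\int(u-t(h))\Phi_u(h)\,d\m=0$, where $t(h)$ is the last time in $h$ and $t(\emptyset)=0$. Hence $\Phi=0$ a.e., which means that $\pi^j$ is greedy.
\end{proof}

We now define, for every $w$, pure profiles $\pi_n$ and sets $B_n$ of \emph{undecided nodes}. Let $\pi_0$ always choose the first action, and let $B_0$ be the set of all nodes. In $\pi_{n+1}$, each player $j$ chooses the first maximizer of $Q^{\pi_n,j}$. The set $B_{n+1}$ consists of the nodes at which $|w_t|\le R$ and
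\begin{equation}\label{Bn}
\big|Q^{\pi_n,j}_t(h,(j,a))-Q^{\pi_n,j}_t(h,(j,b))\big|\le2K\rho[B_n]_t(h)\quad\mbox{for some $j$ and some $a\ne b$}.
\end{equation}
All these objects are jointly measurable in the node and $w$.

\begin{lemma}\label{elim}
If $\|w\|_\infty\le R$ and $\m(B_n)^{1/n}\to0$, then assertions (i)--(iii) of Theorem \ref{main} hold.
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that every $\pi\in\mathcal P_n$ agrees with $\pi_n$ a.e.\ outside $B_n$. This is trivial for $n=0$. If it holds for $n$, then (\ref{couple}) gives $|Q^\pi-Q^{\pi_n}|\le K\rho[B_n]$ a.e.\ for every $\pi\in\mathcal P_n$. By (\ref{Bn}), at a.e.\ node outside $B_{n+1}$, the functions $Q^{\pi,j}$ and $Q^{\pi_n,j}$ have the same unique maximizer among the moves of player $j$. A strategy which is greedy for $\pi$ must choose it. This proves the claim for $n+1$.

\emph{Step 2.} For $m\ge n$ we have $\pi_m\in\mathcal P_m\subset\mathcal P_n$, so $\pi_m$ agrees with $\pi_n$ a.e.\ outside $B_n$. Almost every node lies outside some $B_n$. Hence the rates $\ell^{\pi_m}$ are eventually constant at a.e.\ node. Their limits are the rates of a pure profile $\pi^*$, which agrees with $\pi_n$ a.e.\ outside $B_n$ for every $n$.

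As in Step 1, a.e.\ outside $B_{n+1}$ the unique maximizers of $Q^{\pi^*}$ are the actions of $\pi_{n+1}$, and $\pi_{n+1}$ agrees with $\pi^*$ there. Since $n$ is arbitrary, Lemma \ref{oneshot} shows that $\pi^*$ is a strict equilibrium. By the same lemma, any equilibrium belongs to every $\mathcal P_n$, so it agrees with $\pi^*$ a.e. This proves (i). Assertion (ii) follows from Step 1 and (\ref{couple}).

\emph{Step 3.} Let $\sigma$ be an equilibrium of a nearby game, in which the values of the moves under any given profile differ by at most $\eta$ from those in $\mathcal G(w)$. Let $B^\eta_0=B_0$, and define $B^\eta_{n+1}$ by (\ref{Bn}) with right side $2K\rho[B^\eta_n]+2\eta$. The induction of Step 1 shows that $\sigma$ agrees with $\pi_n$ a.e.\ outside $B^\eta_n$. By induction and monotone convergence, $B^\eta_n$ decreases to $B_n$, up to null sets, along any sequence $\eta\downarrow0$. The upper limit in (iii) is therefore at most $\m(B_n)$ for every $n$, and so it is zero.
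\end{proof}

It remains to show that $\m(B_n)$ decays for almost every $w$. The next lemma bounds the probability that a Gaussian process lies close to a level which may depend on the process itself.

\begin{lemma}\label{anti}
Let $X$ be a continuous real Gaussian process satisfying (\ref{lnd}), and let $\mathcal R_t=\sigma(X_u:t\le u\le T)$. Fix $s<T$. Let $\zeta$ be a random variable such that, for every $t\in(s,T]$, there is an $\mathcal R_t$-measurable $\zeta_t$ with $|\zeta-\zeta_t|\le L(t-s)$ a.s. Then, for every $t\in(s,T]$ and every $\mathcal R_t$-measurable $\Delta\ge0$,
\[P(|X_s-\zeta|\le\Delta)\le C(t-s)^{-H}E[\Delta],\]
where $C$ depends only on $L,\kappa,H$ and $T$.
\end{lemma}

\begin{proof}
Let $P'$ denote a regular conditional law given $\mathcal R_t$, and put
\[Z=X_s-\zeta,\qquad q(\delta)=\sup_{x\in\R}\frac{P'(|Z-x|\le\delta)}{2\delta}.\]
It suffices to show that, almost surely, $q(\delta)\le C(t-s)^{-H}$ for all $\delta>0$. Only countably many values of $\tau$ are used below, so the exceptional sets cause no difficulty.

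\emph{Step 1.} For $0<\tau\le t-s$, let $Z_\tau=X_s-\zeta_{s+\tau}$. By (\ref{lnd}), this is an $\mathcal R_{s+\tau}$-measurable variable plus a centred Gaussian variable which is independent of $\mathcal R_{s+\tau}$ and has standard deviation $\varsigma\ge\kappa\tau^H$. Since $\mathcal R_t\subset\mathcal R_{s+\tau}$, the $P'$-density of $Z_\tau$ has the form $p=\gamma*\phi_\varsigma$. Here $\gamma$ is a probability measure and $\phi_\varsigma$ is the $N(0,\varsigma^2)$ density. Put $M=\max p$, so that $M\le1/(\kappa\tau^H)$. From $|\phi'_\varsigma|\le(2/\varsigma)\phi_{\sqrt2\varsigma}$ we obtain
\begin{equation}\label{slope}
|p'|\le\frac2\varsigma\,p*\phi_\varsigma\le\frac{2M}\varsigma.
\end{equation}

\emph{Step 2.} Set $\delta=\tau^{(1+H)/2}$, $\varepsilon=\tau^{(1-H)/2}$ and $C_0=L+4/\kappa$, and suppose that $C_0\varepsilon\le1/2$. Then $|Z-Z_\tau|\le L\varepsilon\delta$ and $\delta/\varsigma\le\varepsilon/\kappa$. The first inequality gives
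\begin{equation}\label{upper}
q(\delta)\le(1+C_0\varepsilon)M.
\end{equation}
Integrate $p$ over the interval of radius $2\delta-L\varepsilon\delta$ around a maximum point. By (\ref{slope}),
\[q(2\delta)\ge(1-L\varepsilon/2)(1-4\varepsilon/\kappa)M\ge(1-C_0\varepsilon)M.\]
Consequently,
\begin{equation}\label{double}
q(\delta)\le\big(1+4C_0\,\delta^{(1-H)/(1+H)}\big)\,q(2\delta).
\end{equation}

\emph{Step 3.} Let $\tau_0=(t-s)\wedge(2C_0)^{-2/(1-H)}$ and $\delta_m=2^{-m}\tau_0^{(1+H)/2}$. By (\ref{upper}), $q(\delta_0)\le2/(\kappa\tau_0^H)\le C(t-s)^{-H}$. The product of the factors in (\ref{double}) over $\delta=\delta_1,\delta_2,\dots$ is bounded by a constant depending only on $H$. Hence $q(\delta_m)\le C(t-s)^{-H}$ for all $m$. Finally, $q(\delta)\le2q(\delta_m)$ for $\delta_{m+1}<\delta\le\delta_m$, and $q(\delta)\le2q(\delta_0)$ for $\delta>\delta_0$ by covering.
\end{proof}

\begin{lemma}\label{volterra}
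Let $\mu$ be admissible and $\vartheta=(1-H)/2$. There is a constant $C$ such that, for all $n$, all $s<T$ and all histories $h$ with times smaller than $s$,
\[(\PP\otimes\mu)\big\{(s,h,\omega)\in B_n\big\}\le\beta_n(s):=\frac{(C\Gamma(\vartheta))^n(T-s)^{n\vartheta}}{\Gamma(1+n\vartheta)}.\]
\end{lemma}

\begin{proof}
\emph{Step 1.} The construction is adapted to $w$ in reversed time. Indeed, suppose that two paths coincide on $[t,T]$. Then, for each $(u,h)$ with $u\ge t$, they give $\PP$-a.s.\ the same values of $\pi_n$, $V^{\pi_n}$ and $\one_{B_n}$ at $(u,h)$. This follows by induction on $n$ and Fubini's theorem, because continuation payoffs involve $w$ only through the payoffs of future moves.

Comparing $w$ with the path $w_{\cdot\vee t}$, we see that each of these random variables has a $\PP\otimes\mu$-version depending only on $\omega$ and $w|_{[t,T]}$. The same holds for their integrals over times $u\ge t$ and over histories. It also holds for the $\PP$-conditional expectations of such quantities given any $\F_s$.

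\emph{Step 2.} The assertion is trivial for $n=0$. Assume it for $n$, and fix $(s,h)$, $j$ and $a\ne b$. Let $k$ and $\varphi$ be as in Assumption \ref{ass}(ii). We have to estimate the probability of
\[O=\big\{|w_s|\le R,\ |\varphi(w_s)+\psi|\le2K\rho[B_n]_s(h)\big\},\]
where $\psi=V^{\pi_n,j}_s(h_a)-V^{\pi_n,j}_s(h_b)$, with $h_a=h(s,(j,a))$ and $h_b=h(s,(j,b))$. For $t>s$, put
\[\psi_t=\E\big[V^{\pi_n,j}_t(h_a)-V^{\pi_n,j}_t(h_b)\,\big|\,\F_s\big].\]
By Step 1, $\psi_t$ depends on $w$ only through $w|_{[t,T]}$. By (\ref{predict}), $|\psi-\psi_t|\le2K(t-s)$.

Next let $t_m=s+2^{-m}(T-s)$, and split $\rho[B_n]_s(h)=\sum_{m\ge0}\rho_m$, where
\[\rho_m=\sum_e\E\Big[\int_{t_{m+1}}^{t_m}\!\int\one_{B_n}\big(u,h(s,e)h'\big)\,\nu_{s,u}(dh')\,du\,\Big|\,\F_s\Big].\]
By Step 1, $\rho_m$ depends on $w$ only through $w|_{[t_{m+1},T]}$. By the induction hypothesis,
\begin{equation}\label{rhom}
\E^{\PP\otimes\mu}[\rho_m]\le|\mathcal E|\exp(\Lambda|\mathcal E|T)\int_{t_{m+1}}^{t_m}\beta_n(u)\,du.
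\end{equation}

\emph{Step 3.} Freeze $\omega$ and the paths $w^l$ with $l\ne k$. We may suppose that $|w^l_s|\le R$ for these $l$. Now $\varphi$ is a function of $v_k\in[-R,R]$ alone, and the inverse of $-\varphi$ is Lipschitz with constant $1/c_R$. Extend this inverse to a function $\chi$ on $\R$ with the same constant, and put $\zeta=\chi(\psi)$. On $O$,
\[|w^k_s-\zeta|=|\chi(-\varphi(w_s))-\chi(\psi)|\le\frac{2K}{c_R}\sum_m\rho_m.\]
The weights $(1-2^{-\vartheta})2^{-m\vartheta}$ sum to one. So on $O$ there is an $m$ with
\begin{equation}\label{onescale}
|w^k_s-\zeta|\le\frac{2K}{c_R(1-2^{-\vartheta})}\,2^{m\vartheta}\rho_m.
\end{equation}
For almost all values of the frozen variables, Lemma \ref{anti} applies to $X=w^k$ and $\zeta$ with $L=4K/c_R$. To see this, take $\zeta_t=\chi(\psi_{t'})$, where $t'\in[t,T]$ is rational or equal to $T$, and $t'-s\le2(t-s)$.

Apply the lemma to (\ref{onescale}) with $t=t_{m+1}$, sum over $m$, and integrate the resulting bound over the frozen variables. By (\ref{rhom}),
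\[(\PP\otimes\mu)(O)\le C'\sum_{m\ge0}2^{m\vartheta}(t_{m+1}-s)^{-H}\int_{t_{m+1}}^{t_m}\beta_n(u)\,du.\]
For $u\in[t_{m+1},t_m]$ we have $2^m\le T/(u-s)$ and $t_{m+1}-s\ge(u-s)/2$. Also $H+\vartheta=1-\vartheta$. Summing over the finitely many triples $(j,a,b)$, we conclude that
\[(\PP\otimes\mu)\{(s,h,\omega)\in B_{n+1}\}\le C\int_s^T(u-s)^{\vartheta-1}\beta_n(u)\,du.\]
This constant $C$ depends only on the data, $R$, $\kappa$ and $H$. If we use it in the definition of $\beta_n$, the Beta integral shows that the right side equals $\beta_{n+1}(s)$.
\end{proof}

We can now complete the proof of Theorem \ref{main}. Write $B_n^R(w)$ to show the dependence on $R$ and $w$, and set
\[\mathcal W=\bigcup_{R\ge1}\big\{w:\ \|w\|_\infty\le R,\ \m(B^R_n(w))^{1/n}\to0\big\}.\]
This is a Borel set whose definition does not involve $\mu$. By Lemma \ref{elim}, assertions (i)--(iii) hold on it. For any admissible $\mu$, Lemma \ref{volterra} gives
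\[\int\sum_np^n\,\m(B^R_n(w))\,\mu(dw)<\infty\]
for all positive integers $p$ and $R$. Hence $\mu(\mathcal W)=1$.

Finally, let $\alpha<\alpha'<H<1$, and let $\mu$ be the law of (\ref{RL}) with $w^0=0$. It is carried by $C^{\alpha'}$, whose closed balls are compact in $C^\alpha$, and all its translates are admissible. Its normalized restriction to a large ball of $C^{\alpha'}$ thus gives full measure to every translate of $\mathcal W\cap C^\alpha$. This proves prevalence.

\section{Connection with Liouville's theorem via logit responses}

This section proves Theorem \ref{finite}. The equilibrium equations now form an ordinary differential equation on $(\R^N)^S$ with a discontinuous right side. However, the equation of player $i$ jumps only in the variables of the other players, so the jumps contribute nothing to the divergence. It follows that almost no trajectory meets the set on which two players are indifferent at once, which has codimension two.

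For $y\in(\R^N)^S$, put $q_t(x,e;y)=G_t(x,e)+y(x\oplus e)$. A \emph{gap of player $j$} is a function
\[D(t,y)=q^j_t(x,(j,a);y)-q^j_t(x,(j,b);y),\]
where $j$ is active at $x$ and $a\ne b$. It is Lipschitz in $t$ and affine in $y$. By Assumption \ref{assfin}, its gradient in $y$ is a nonzero constant vector involving only the coordinates $y^j(\cdot)$.

\begin{proposition}\label{avoid}
For almost every $\xi$ there is a strict pure equilibrium $\pi^*$, depending only on $(t,x)$, whose value $V^{\pi^*}_t(h)=y_t(x(h))$ has the following properties:
\begin{enumerate}
\item[(a)] there is no time $t$ at which gaps $D(t,y_t)$ of two different players both vanish;
\item[(b)] each gap $D(t,y_t)$ is nonzero for almost every $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\varepsilon\in(0,1]$, let $\pi^{\varepsilon,j}_t(x,a;y)$ be the probability on $A^j$ proportional to $\exp(q^j_t(x,(j,a);y)/\varepsilon)$. Let $y^\varepsilon(\xi)$ solve, with $y_T=\xi$,
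\begin{align*}
-\dot y^i_t(x)={}&f^i_t(x)+\lambda^i_t(x)\Big(\varepsilon\log\sum_{a\in A^i}\exp\big(q^i_t(x,(i,a);y_t)/\varepsilon\big)-y^i_t(x)\Big)\\
&+\sum_{j\ne i}\lambda^j_t(x)\sum_{a\in A^j}\pi^{\varepsilon,j}_t(x,a;y_t)\big(q^i_t(x,(j,a);y_t)-y^i_t(x)\big).
\end{align*}
The right side is smooth in $y$ and has linear growth, uniformly in $\varepsilon$. For $j\ne i$, the probability $\pi^{\varepsilon,j}$ does not depend on $y^i$. The derivative of the right side with respect to $y^i(x)$ therefore lies in $[-N\Lambda,0]$. So the divergence is bounded, and Liouville's formula yields
\begin{equation}\label{liouville}
\mathrm{Leb}\{\xi:y^\varepsilon_t(\xi)\in O\}\le C\,\mathrm{Leb}(O)
\end{equation}
for all Borel sets $O$, with $C$ independent of $t$ and $\varepsilon$.

Restrict $\xi$ to a ball. The trajectories are then uniformly bounded and uniformly Lipschitz. Let
\[d^\varepsilon(\xi)=1\wedge\min_{t,D,D'}\big(|D(t,y^\varepsilon_t)|+|D'(t,y^\varepsilon_t)|\big),\]
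where $D$ and $D'$ range over gaps of different players. Suppose that $d^\varepsilon\le\delta<1$. Then two such gaps are at most $C\delta$ in absolute value at some point of a time grid of mesh $\delta$. Their gradients are orthogonal, so by (\ref{liouville}) each grid point contributes a set of measure at most $C\delta^2$. Hence $\mathrm{Leb}\{d^\varepsilon\le\delta\}\le C\delta$. Together with (\ref{liouville}), this shows that the integral over the ball of
\[Z^\varepsilon(\xi)=d^\varepsilon(\xi)^{-1/2}+\sum_D\int_0^T|D(t,y^\varepsilon_t(\xi))|^{-1/2}\,dt\]
is bounded uniformly in $\varepsilon$.

By Fatou's lemma, for almost every $\xi$ there is a sequence $\varepsilon\to0$ along which $Z^\varepsilon(\xi)$ is bounded. Along a subsequence, $y^\varepsilon(\xi)$ converges uniformly to some $y$. The bound on the first term of $Z^\varepsilon$ gives (a). The bound on the second term and Fatou's lemma give (b).

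By (b), for almost every $t$ the logit probabilities of the active players converge to the pure profile $\pi^*$ which maximizes $q_t(\cdot\,;y_t)$. By dominated convergence, $y$ solves the linear equation (\ref{kolm}) for $\pi^*$, so $V^{\pi^*}_t(h)=y_t(x(h))$. By Lemma \ref{oneshot}, $\pi^*$ is a strict equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Let $\pi^*$ be as in Proposition \ref{avoid}, and let $\pi$ be any equilibrium. Let $t_*$ be the smallest time after which $\pi$ and $\pi^*$ agree a.e., and suppose that $t_*>0$. By (\ref{couple}),
\[|Q^\pi_t-Q^{\pi^*}_t|\le C(t_*-t)^+\quad\mbox{a.e.}\]
By (a) and continuity, there are a player $j$ and $\delta\in(0,t_*)$ such that all gaps of the other players exceed $2C\delta$ in absolute value on $[t_*-\delta,t_*]$. These players are greedy for $\pi$, so they follow $\pi^*$ a.e.\ after $t_*-\delta$.

Player $j$ could deviate to $\pi^{*,j}$. Hence $V^{\pi,j}\ge V^{\pi^*,j}$ a.e.\ after $t_*-\delta$. On the other hand, (\ref{perf}) expresses $V^{\pi^*,j}-V^{\pi,j}$ at these nodes as the integral, with weight $p^\pi$, of
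\[\Phi=\lambda^j\sum_a\big(\pi^{*,j}(a)-\pi^j(a)\big)Q^{\pi^*,j}(\cdot,(j,a))\ge0.\]
As in Lemma \ref{oneshot}, it follows that $\Phi=0$ a.e.\ after $t_*-\delta$. By (b), player $j$ also follows $\pi^*$ there. This contradicts the definition of $t_*$.
\end{proof}

\section{Examples}

\subsection{Example I: Constrained Dynkin games with different risk attitudes}\label{dynkin}

At each of her signals a player may stop or pass, and the first stop ends the game. Let $r\ge0$ be a discount rate. Player $i$ earns money at rate $f^i$ while the game lasts. She receives $X^{ij}_t+b^{ij}w^j_t$ if player $j$ stops at time $t$, and $\xi^i$ at time $T$ if nobody stops. Here $f^i$ and $X^{ij}$ are bounded progressive processes, $\xi^i$ is bounded and $\F_T$-measurable, and the $b^{ij}$ are constants with $b^{jj}\ne0$.

Player $i$ evaluates her total discounted payoff by $g_i^{-1}(\E[g_i(\cdot)])$, where $g_i\in C^1(\R)$ and $g_i'>0$. Following \cite{LS20}, up to a factor $e^{rt}$, introduce the auxiliary payoffs
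\[\overline X^{ij}_t=g_i\Big(\int_0^te^{-ru}f^i_u\,du+e^{-rt}(X^{ij}_t+b^{ij}w^j_t)\Big),\qquad\overline\xi^i=g_i\Big(\int_0^Te^{-ru}f^i_u\,du+e^{-rT}\xi^i\Big).\]
This is a game of section 2 with zero running payoff. A stop by $j$ pays $(\overline X^{ij})_i$ and a pass pays nothing. The terminal payoff is $\overline\xi$ if nobody has stopped and zero otherwise, and the intensities vanish after a stop. Assumption \ref{ass} holds with $k=j$.

Thus, for $w\in\mathcal W$, the game has a unique equilibrium, for any bounded dependence of the intensities on past signals. In particular, this covers the contagion model proposed in \cite[section 6]{LS20}, where each intensity jumps at the opponent's first signal. Without contagion, the equilibrium has the following description.

\begin{proposition}
Suppose that, before the first stop, the intensities are progressive processes $\lambda^j_t$ not depending on the history. For $w\in\mathcal W$, the BSDE system (\ref{intro}) has a unique bounded c\`adl\`ag adapted solution $Y$. In the unique equilibrium, player $j$ stops at her first signal time at which $\overline X^{jj}>Y^j$, and the payoff of player $i$ is $g_i^{-1}(\E[Y^i_0])$.
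\end{proposition}

\begin{proof}
Consider a profile in which player $j$ stops with a probability $\pi^j_t$ that ignores past passes. By (\ref{kolm}), its value before the first stop is the unique bounded solution of the linear BSDE
\begin{equation}\label{linear}
Y^i_t=\overline\xi^i+\sum_j\int_t^T\lambda^j_s\pi^j_s(\overline X^{ij}_s-Y^i_s)\,ds-(M^i_T-M^i_t).
\end{equation}
By Lemma \ref{oneshot}, the profile is an equilibrium if and only if, for every $j$,
\begin{equation}\label{relax}
\one_{\{\overline X^{jj}>Y^j\}}\le\pi^j\le\one_{\{\overline X^{jj}\ge Y^j\}}\quad\mbox{a.e.\ on }\{\lambda^j>0\}.
\end{equation}
Every bounded solution of (\ref{intro}) is therefore the value of an equilibrium, which gives uniqueness. Conversely, the profiles $\pi_n$ of section 3 ignore past passes, by induction, and hence so does $\pi^*$. Since $\pi^*$ is strict, the two indicators in (\ref{relax}) coincide a.e.\ on $\{\lambda^j>0\}$. Its value thus solves (\ref{intro}).
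\end{proof}

For instance, let player 1 pay player 2, with $X^{21}=U$, $X^{22}=L$ and $b^{21}=b^{22}=1$, and give all the data of player 1 the opposite sign. Take $g_1(x)=x$ and $g_2(x)=-e^{-\gamma x}$ with $\gamma>0$. This is the game between a risk-neutral player and a player with exponential utility suggested in \cite[section 6]{LS20}, here under common information. With obstacles $U+w^1$ and $L+w^2$, it has a unique equilibrium for almost every $w$.

\subsection{Example II: Asynchronous revision games}

Let $S=A^1\times\dots\times A^N$, and let $x\oplus(j,a)$ be the action profile $x$ with its $j$th entry replaced by $a$. Take constant intensities and $f=G=0$. The players revise their prepared actions at their own Poisson times, and the normal form game $\xi$ is played at the deadline, as in \cite{CKLS,GLRT}. Assumption \ref{assfin} holds.

Apply Proposition \ref{avoid} for all integer $T$. The equations are autonomous, and properties (a) and (b) pass to shorter horizons. The proof of Theorem \ref{finite} then gives the following statement. \emph{For given intensities and Lebesgue almost every finite $N$-player normal form game, the asynchronous revision game has exactly one subgame-perfect equilibrium, for every deadline and every initial action profile. This equilibrium is pure and Markovian.}

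\subsection{Example III: Multiplicity under all small Lipschitz perturbations}

This example proves Theorem \ref{sharp}. Going backwards from the deadline, a sequence of coin tosses drives both players to exact indifference at time $T/2$, whatever the perturbation. Before that time they play a preemption game.

Write $\mathrm{Sgn}(x)=\{x/|x|\}$ for $x\ne0$ and $\mathrm{Sgn}(0)=[-1,1]$, and let $|\cdot|_1$ be the $\ell^1$-norm on $\R^2$. We use three standard facts on differential inclusions whose right side is upper semicontinuous, has linear growth, and has nonempty compact convex values \cite{AC}. Solutions exist. Uniform limits of approximate solutions with vanishing error are solutions. When the right side is parametrized by a control, the control along a solution can be chosen measurably.

\begin{lemma}\label{rotate}
There are $\theta\in(0,1)$ and $\varepsilon\in(0,1/2]$ with the following property. Let $\Delta>0$. For $\eta=\pm1$, let $d_\eta:[0,\Delta]\to\R^2$ be absolutely continuous, with
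\[d_\eta'=\eta(-u_\eta^2,u_\eta^1)+z_\eta,\qquad u^i_\eta\in\mathrm{Sgn}(d^i_\eta),\qquad|z_\eta|\le\varepsilon.\]
If $d_1(0)=d_{-1}(0)$ and $|d_1(0)|_1\le\Delta$, then $\frac12|d_1(\Delta)+d_{-1}(\Delta)|_1\le\theta\Delta$.
\end{lemma}

\begin{proof}
By scaling, take $\Delta=1$. If the lemma fails, let $\theta\to1$ and $\varepsilon\to0$. The Arzel\`a--Ascoli theorem gives two solutions with $z_\eta=0$, a common starting point of norm at most one, and $|d_1(1)+d_{-1}(1)|_1\ge2$.

For these solutions, $(|d_\eta|_1)'=u_\eta\cdot d_\eta'=0$ a.e. So the starting point has norm one, and both paths stay on the square $\{|d|_1=1\}$. They traverse each side at constant velocity in unit time, counterclockwise for $\eta=1$ and clockwise for $\eta=-1$. They cannot pause at a vertex: near $(1,0)$, for example, the second coordinate has derivative $\eta$. Thus $d_\eta(1)$ is the starting point rotated by $\eta\pi/2$. Hence $d_1(1)+d_{-1}(1)=0$, a contradiction.
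\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Step 1. The game.} With $\theta$ and $\varepsilon$ from Lemma \ref{rotate}, set
\[T=\frac\varepsilon{16},\qquad\Delta_k=\frac{(1-\theta)\theta^kT}2,\qquad t_0=T,\qquad t_{k+1}=t_k-\Delta_k,\qquad\varepsilon_0=\frac{\Delta_0}2.\]
Then $t_k\downarrow T/2$. Let $(\eta_k)_{k\ge0}$ be independent fair signs, and let $\mathbb F$ be the augmented filtration which reveals $\eta_k$ at time $t_{k+1}$. Put
\[(c^1_t,c^2_t)=(\eta_k,-\eta_k)\ \mbox{ on }[t_{k+1},t_k),\qquad(c^1_t,c^2_t)=(-1,-1)\ \mbox{ on }[0,T/2]\cup\{T\}.\]
In Example I take $N=2$, $g_i(x)=x$, $r=0$, $\lambda^i=1$ and $b^{ij}=\one_{\{i=j\}}$. Writing $j=3-i$, let
\[\xi^i=0,\qquad X^{ii}=0,\qquad X^{ij}=2c^i,\qquad f^i=-c^i.\]
After subtraction of the accumulated running payoff, (\ref{linear}) becomes
\begin{equation}\label{exbsde}
Y^i_t=\E\Big[\int_t^T\big(c^i_su^j_s+\pi^i_sD^i_s-\pi^j_sY^i_s\big)\,ds\,\Big|\,\F_t\Big],\qquad D^i=w^i-Y^i,\quad u^i=2\pi^i-1.
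\end{equation}
The equilibrium condition (\ref{relax}) reads $u^i\in\mathrm{Sgn}(D^i)$.

Between the times $t_k$, this is a differential inclusion. With a prime denoting the derivative in reversed time, it takes the form
\begin{equation}\label{exode}
(D^i)'=-c^iu^j+z^i,\qquad z^i=-\dot w^i-\pi^iD^i+\pi^jY^i.
\end{equation}
The integrand in (\ref{exbsde}) is bounded by $2+2|Y^i|$. Solving backwards from zero and taking averages therefore preserves the bound $|Y^i_t|\le e^{2(T-t)}-1\le4T$. Hence $|z^i|\le2\varepsilon_0+8T\le\varepsilon$ throughout the construction below.

\emph{Step 2. The interval $[T/2,T]$.} Put $y_0=0$. Given $y_k\in\R^2$, choose for each value of $\eta_k$ a solution $Y$ of the inclusion on $[t_{k+1},t_k)$ with $Y_{t_k-}=y_k$. Let $y_{k+1}$ be the average of the two resulting values of $Y_{t_{k+1}}$. The process $Y$ is adapted and its jumps have conditional mean zero, so it satisfies (\ref{exbsde}) on $(T/2,T]$.

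We have $|w_T-y_0|_1\le\Delta_0$. By (\ref{exode}), Lemma \ref{rotate} and induction, $|w_{t_k}-y_k|_1\le\Delta_k$ for all $k$. Thus $D_t\to0$ uniformly as $t\downarrow T/2$, and (\ref{exbsde}) holds at $T/2$ with $D_{T/2}=0$.

\emph{Step 3. The interval $[0,T/2]$.} Here (\ref{exode}) reads $(D^i)'=u^j+z^i$. If we continue with $\pi^1=\pi^2=1$, then $(D^i)'\ge1/2$, so both $D^i$ are positive on $[0,T/2)$. If we continue with $\pi^1=\pi^2=0$, then $(D^i)'\le-1/2$, so both are negative. In each case $u^i\in\mathrm{Sgn}(D^i)$, and we obtain an equilibrium. The two values of $Y^i_0$ differ by at least $T/2$.
\end{proof}

\section{Conclusions}

Giving each player her own Poisson signals restores, in continuous time, the generic uniqueness that backward induction provides in finite games. For bounded games with a deadline, a unique equilibrium is obtained under a prevalent set of perturbations of any H\"older order below one, and this threshold is exact. With finitely many states, a generic terminal payoff is enough. For generic payoffs and common information, this settles the two extensions raised in \cite{LS20}: interacting intensities and different risk attitudes.

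Two questions are not addressed here. The first concerns players with different information about the payoffs, a case also mentioned in \cite{LS20}. Beliefs then depend on earlier play, and hence on earlier values of $w$, so the backward adaptedness used in Lemma \ref{volterra} is lost. The second concerns the limit of large intensities. Our constants grow with $\Lambda T$, and it would be interesting to know when the unique constrained equilibria converge and thereby select an equilibrium of the unconstrained Dynkin game.

\end{document}
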